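# Softmax Gating Contracts in a Weighted Fisher Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The softmax gradient flow selects mixture weights by minimizing a convex cost regularized by entropy. The main theorem of Rossi, Centorrino, Bullo and Russo states that this flow contracts Euclidean distances at rate $1/\tau$, where $\tau$ is its time constant. That statement is false, so it has no proof as printed: with three primitives and two actions, the distance to the optimum can increase. Here we prove a corrected theorem with the same hypotheses on the cost and the same optimal rate. On the simplex, the flow contracts at rate $1/\tau$ in an explicit diagonal metric, and Euclidean distances decay at that rate up to an explicit constant. Counterexamples show that neither the constant nor the restriction to the simplex can simply be dropped. The proof applies one monotonicity inequality twice. It uses no Hessians, matrix inequalities, proximal operators or results from contraction theory.

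## Introduction

An agent that mixes several policies needs a reliable way to compute their weights. Rossi, Centorrino, Bullo and Russo [1] obtain these weights from a free energy problem, GateFrame, which they solve with a softmax gradient flow. Their convergence guarantee is Theorem 1 of their Supplementary Information: for every convex cost with Lipschitz gradient, the flow is strongly infinitesimally contracting in the Euclidean norm with rate $1/\tau$.

In game theory, the same flow is called the logit dynamics. Hofbauer and Sandholm [2, 3] proved its global stability in stable games, using the relative entropy between the state and its softmax response as a Lyapunov function. Cianfanelli and Como [4] applied contraction methods at high temperature and in monotone separable games. In mean-field optimization, Nitanda et al. [5, Theorem 3] give a short proof that the cost gap decays exponentially. Lascu, Majka and Szpruch [6, Theorem 2.3] prove exponential decay of the relative entropy in min-max problems. In the present notation, the estimates of [5, 6] give rate $1/(2\tau)$ for the distance to equilibrium. They do not bound the distance between two trajectories by their initial distance.

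We show that the Euclidean statement of [1] fails, and then recover contraction at the full rate in a different metric. We know of no earlier proof of this corrected statement. Our argument is self-contained and uses no lemma of [1].

## Softmax Flow Set-up

Let $\Delta_n$ be the probability simplex, $\mathsf H$ the entropy and $\|\cdot\|$ the Euclidean norm. Let $F$ be convex and $L$-smooth, meaning that $\nabla F$ is $L$-Lipschitz. For $\varepsilon,\tau>0$, the flow associated with minimizing $F-\varepsilon\mathsf H$ over $\Delta_n$ is

$$\tau\dot x=-x+y(x),\qquad y(x):=\operatorname{softmax}\big(-\varepsilon^{-1}\nabla F(x)\big).\tag{1}$$

We denote its flow map by $\phi_t$ and set

$$K(x):=D_{\rm KL}\big(x\,\|\,y(x)\big),\qquad \delta:=\min_{x\in\Delta_n}\min_i y_i(x)>0.$$

## Results

### Euclidean Distances Can Grow

The theorem in [1] amounts to the inequality

$$\|\phi_t(x)-\phi_t(z)\|\le C\,e^{-t/\tau}\|x-z\|\tag{2}$$

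with $C=1$. This fails even for $x$ in the simplex and $z$ the optimum, which is Eq. (6) in the main text of [1]. One counterexample is a GateFrame problem at $\varepsilon=0.01$, the temperature of the bandit experiments in that work (Proposition 1).

The error lies in Lemma 7(2) of [1], which claims that $AB+BA\preceq0$ whenever $A\preceq0\preceq B$. However,

$$A=-\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad B=\begin{pmatrix}1&1\\1&1\end{pmatrix}\quad\text{give}\quad AB+BA=-\begin{pmatrix}2&1\\1&0\end{pmatrix},$$

which has determinant $-1$ and hence a positive eigenvalue.

### The Flow Contracts at the Full Rate in a Weighted Metric

On the simplex, Eq. (2) does hold with

$$C=\delta^{-1/2}\exp\Big(\frac{4L}{\varepsilon}\sqrt{\ln(1/\delta)}\Big).\tag{3}$$

The constant becomes $1$ when lengths are measured in the metric

$$P(x)=\exp\Big(\frac{8L}{\varepsilon}\sqrt{K(x)}\Big)\operatorname{diag}\big(y(x)\big)^{-1}.\tag{4}$$

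This is the Fisher metric at the response $y(x)$, multiplied by a scalar weight. Both statements are in Theorem 1. Convergence to the optimal weights follows (Corollary 1).

## Discussion

The main qualitative conclusion of [1] survives. From every feasible initial condition, the flow converges to the optimum at rate $1/\tau$, whatever the cost and temperature.

**What is not recovered?** The Euclidean distance to the optimum need not be an energy function, and Euler steps need not contract it. The entrainment claim of [1] was also deduced from Euclidean contractivity. Our theorem concerns time-invariant costs and does not establish that claim.

**How large is the overshoot?** The constant in Eq. (3) is very large at low temperature, and we do not claim that it is sharp. The rate is sharp: for $F=0$, all distances are multiplied by exactly $e^{-t/\tau}$.

**Is a cost function needed?** The proof of Theorem 1 uses only that $\nabla F$ is monotone and Lipschitz on the simplex. It therefore covers the logit dynamics of every single-population stable game with Lipschitz payoffs.

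## Methods

Convexity makes $-\ln y$ a monotone map on the simplex. Applied at two nearby times, this shows that the decrease of $\sqrt K$ controls the variation of $\ln y$. Applied to two trajectories, it shows that a weighted squared distance between them decays at rate $2/\tau$.

Several ingredients are borrowed. The function $K$ and its dissipation inequality come from [2, 3], and appear in the form we use in [6]. Bounding path length by the square root of an energy is Łojasiewicz's argument [7]. Logarithmic means serve as metric weights in Maas [8]. State-dependent contraction metrics are developed in [9], and are applied to natural gradient flows in [10]. Multiplying a metric by the exponential of a Lyapunov-type function is a classical device associated with Leonov; see [11]. Our contribution is to combine these into weights that never increase along the flow (1).

## Supplementary Information

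### 1 Background

Logarithms of vectors are taken componentwise, and $0\ln0=0$. The softmax is $\operatorname{softmax}(u)_i=e^{u_i}/\sum_je^{u_j}$. It is $1$-Lipschitz and is unchanged when a multiple of $\mathbf 1$ is added to $u$.

The logarithmic mean of $a,b>0$ is $\Lambda(a,b):=\int_0^1a^sb^{1-s}\,ds$. It is smooth, increasing in each argument and homogeneous of degree one. It satisfies $\Lambda(a,a)=a$ and

$$a-b=\Lambda(a,b)(\ln a-\ln b).\tag{5}$$

The vector field in Eq. (1) is Lipschitz, so solutions exist and are unique. If $F$ is defined only near $\Delta_n$, as in GateFrame, we first extend $y$ from $\Delta_n$ by composing it with the Euclidean projection onto $\Delta_n$. Every solution satisfies

$$x(t)=e^{-t/\tau}x(0)+\frac1\tau\int_0^te^{-(t-s)/\tau}y(x(s))\,ds.\tag{6}$$

This is a convex combination. Hence a solution starting in $\Delta_n$ stays there, and has positive entries for $t>0$.

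### 2 Contractivity and Convergence of the Softmax Gradient Flow

The $P$-length of a Lipschitz curve $\gamma:[0,1]\to\Delta_n$ is $\int_0^1\big(\gamma'^{\top}P(\gamma)\gamma'\big)^{1/2}ds$. The distance $d_P(x,z)$ is the infimum of the $P$-lengths of curves joining $x$ to $z$.

**Theorem 1 (Contractivity).** *Let $F$ be convex and $L$-smooth on $\Delta_n$, and let $C$ and $P$ be given by Eqs. (3) and (4). For all $x,z\in\Delta_n$ and $t\ge0$:*

1. $\|\phi_t(x)-\phi_t(z)\|\le Ce^{-t/\tau}\|x-z\|$;
2. *$\phi_t$ multiplies the $P$-length of every Lipschitz curve by at most $e^{-t/\tau}$. In particular,* $d_P(\phi_t(x),\phi_t(z))\le e^{-t/\tau}d_P(x,z)$.

The next result gives convergence, including from infeasible initial conditions.

**Corollary 1 (Convergence).** *Under the same hypotheses, the unique minimizer $x^\star$ of $F-\varepsilon\mathsf H$ on $\Delta_n$ is an equilibrium, and:*

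1. *for $x\in\Delta_n$,* $\ \|\phi_t(x)-x^\star\|\le Ce^{-t/\tau}\|x-x^\star\|$;
2. *if $F$ is $L$-smooth on $\mathbb R^n$, then for every $x\in\mathbb R^n$,*
$$\|\phi_t(x)-x^\star\|\le\Big(1+\frac{CL\,t}{\varepsilon\tau}\Big)e^{-t/\tau}\|x-x^\star\|.$$

Finally, we show why the statement of [1] has to be changed.

**Proposition 1 (Counterexamples).**

1. *For $n=3$, there is a convex quadratic $F$ for which $\|\phi_t(x)-x^\star\|$ has positive derivative at $t=0$ for some $x\in\Delta_3$. The same happens for a GateFrame cost with two actions and $\varepsilon=0.01$.*
2. *For $n=2$, there are a convex $F$ with globally Lipschitz gradient and a point $x\notin\Delta_2$ such that $e^{t/\tau}\|\phi_t(x)-x^\star\|\to\infty$.*

### 3 Proofs of the Statements

We rescale time so that $\tau=1$.

#### Proof of Theorem 1

Put $\kappa=2L/\varepsilon$ and $\rho=2\kappa\sqrt K$. With $u=-\nabla F/\varepsilon$, we have $\ln y=u-(\ln\sum_je^{u_j})\mathbf 1$. For $x,z\in\Delta_n$, convexity and $\langle\mathbf 1,x-z\rangle=0$ therefore give

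$$\langle x-z,\ \ln y(x)-\ln y(z)\rangle\le0.\tag{7}$$

Each $\ln y_i$ is $\kappa$-Lipschitz, because log-sum-exp is $1$-Lipschitz for the maximum norm.

*Step 1: along a trajectory, $\rho$ is nonincreasing and each $e^{-\rho}y_i$ is nondecreasing.*

This is clear for a constant trajectory. By uniqueness, any other trajectory avoids equilibria, so $K>0$ along it. The functions $K$, $\rho$ and $\ell:=\ln y$ are then continuous for $t\ge0$ and locally Lipschitz for $t>0$. It thus suffices to bound their derivatives almost everywhere.

Apply Eq. (7) to $x(t+h)$ and $x(t)$, divide by $h^2$ and let $h\to0$. This gives $\langle\dot x,\dot\ell\rangle\le0$. Since $\sum_i\dot x_i=0$ and $\langle y,\dot\ell\rangle=\sum_i\dot y_i=0$, we obtain

$$\dot K=\langle\dot x,\ln x-\ell\rangle-\langle x,\dot\ell\rangle=-J+\langle\dot x,\dot\ell\rangle\le-J,\qquad J:=\langle x-y,\ln x-\ln y\rangle.$$

Now $J=K+D_{\rm KL}(y\|x)\ge K$. Also $J\ge\|x-y\|^2=\|\dot x\|^2$, because the logarithm has slope at least $1$ on $(0,1]$. Thus $J\ge\sqrt K\,\|\dot x\|$, and the claim follows from

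$$\dot\rho=\kappa\dot K/\sqrt K\le-\kappa\|\dot x\|\le-|\dot\ell_i|.$$

*Step 2: comparing two trajectories.*

For $x,z\in\Delta_n$, put $R=\rho(x)+\rho(z)$ and

$$w_i=\frac{e^{R}}{\Lambda(y_i(x),y_i(z))},\qquad E(x,z)=\sum_iw_i\,(x_i-z_i)^2.$$

Let $x$ and $z$ follow the flow. By Step 1, both arguments in $1/w_i=\Lambda\big(e^{-R}y_i(x),e^{-R}y_i(z)\big)$ are nondecreasing. Hence $w_i$ is nonincreasing. By Eqs. (5) and (7), almost everywhere,

$$\dot E\le2\sum_iw_i(x_i-z_i)(\dot x_i-\dot z_i)=-2E+2e^{R}\langle x-z,\ln y(x)-\ln y(z)\rangle\le-2E.$$

Therefore

$$E(\phi_t(x),\phi_t(z))\le e^{-2t}E(x,z).\tag{8}$$

Since $\delta\le y_i\le1$ and $0\le K\le\ln(1/\delta)$, we have $1\le w_i\le C^2$. This proves item 1.

For item 2, let $\gamma$ be a Lipschitz curve. Then $\phi_t\circ\gamma$ is Lipschitz by item 1. The weights $w_i$ are continuous and equal $P_{ii}(x)$ when $z=x$. Apply Eq. (8) to $\gamma(s+h)$ and $\gamma(s)$, divide by $h^2$ and let $h\to0$. For almost every $s$, the $P$-speed of $\phi_t\circ\gamma$ is at most $e^{-t}$ times that of $\gamma$. Integrating in $s$ proves item 2. $\square$

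#### Proof of Corollary 1

By Brouwer's theorem, the continuous map $y:\Delta_n\to\Delta_n$ has a fixed point $x^\star$. Its entries are positive, and $\nabla F(x^\star)+\varepsilon\ln x^\star$ is a multiple of $\mathbf 1$. This is the optimality condition for the strictly convex function $F-\varepsilon\mathsf H$ on $\Delta_n$. Item 1 is then Theorem 1 with $z=x^\star$.

For item 2, put $z(s)=\phi_s(x)-e^{-s}(x-x^\star)$. Then $z(0)=x^\star$, and $z(s)\in\Delta_n$ by Eq. (6). Moreover,

$$\dot z=-z+y(z)+d,\qquad\|d(s)\|=\|y(\phi_s(x))-y(z(s))\|\le\frac L\varepsilon e^{-s}\|x-x^\star\|.$$

The curve $g(s)=\phi_{t-s}(z(s))$, $0\le s\le t$, joins $x^\star$ to $z(t)$. Theorem 1, applied to $z(s+h)$ and $\phi_h(z(s))$, gives

$$\|g(s+h)-g(s)\|\le Ce^{-(t-s-h)}\big(h\|d(s)\|+O(h^2)\big)$$

uniformly in $s$. So $g$ is Lipschitz, with speed at most $(CL/\varepsilon)e^{-t}\|x-x^\star\|$. Integrating over $[0,t]$ and adding $\|\phi_t(x)-z(t)\|=e^{-t}\|x-x^\star\|$ gives the bound. $\square$

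#### Proof of Proposition 1

*Item 1.* Let

$$c=(-1,0,1),\qquad p=\tfrac17(1,2,4),\qquad v=(-2,3,-1),$$

so that $\langle\mathbf 1,v\rangle=0$, $\langle c,v\rangle=1$ and $\|v\|^2=14$. Suppose that $y(x)=\operatorname{softmax}(\theta(x)c)$ on $\Delta_3$, where $\theta$ is smooth and

$$\theta(p)=\ln2,\qquad\lambda:=-\langle\nabla\theta(p),v\rangle\ge64.$$

Then $y(p)=p$, so $x^\star=p$. At $\theta=\ln2$, the derivative of $\operatorname{softmax}(\theta c)$ with respect to $\theta$ is

$$\big(p_i(c_i-\langle p,c\rangle)\big)_i=\tfrac1{49}(-10,-6,16).$$

Its inner product with $v$ is $-14/49$. For small $\eta>0$, the point $x=p+\eta v$ lies in $\Delta_3$ and

$$\frac{d}{dt}\Big|_{t=0}\frac12\|\phi_t(x)-p\|^2=\langle x-p,\,y(x)-x\rangle=14\Big(\frac\lambda{49}-1\Big)\eta^2+o(\eta^2)>0.$$

The same inequality shows that every forward Euler step from $x$ increases the distance to $p$. It remains to give two costs with such a $\theta$.

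For any $\varepsilon>0$, the convex quadratic

$$F(x)=\varepsilon\big(32\langle c,x-p\rangle^2-(\ln2)\langle c,x\rangle\big)$$

has $\theta(x)=\ln2-64\langle c,x-p\rangle$, so $\lambda=64$.

For GateFrame, take three primitives that choose the first of two actions with probabilities $0.1$, $0.5$ and $0.9$. Their mixture chooses it with probability $s(x)=\frac12+\frac25\langle c,x\rangle$. Let the generative model share the transition kernel of the environment and choose the first action with probability $q$. The cost on $\Delta_3$ is

$$F(x)=s\ln\frac sq+(1-s)\ln\frac{1-s}{1-q}.$$

Its extension off the simplex changes $\nabla F$ on $\Delta_3$ only by multiples of $\mathbf 1$, which the softmax ignores. At $\varepsilon=0.01$ we get $\theta=40(\operatorname{logit}q-\operatorname{logit}s)$, where $\operatorname{logit}s=\ln\frac s{1-s}$. Choose $q\in(0,1)$ so that $\theta(p)=\ln2$. Then $\lambda=16/\big(s(p)(1-s(p))\big)\ge64$.

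*Item 2.* Take $\varepsilon=1$ and

$$a=x_1+x_2-1,\qquad b=x_1-x_2,\qquad r=\sqrt{a^2+b^2},\qquad F=(r-b)^2.$$

The function $F$ is convex, being the square of a nonnegative convex function. In $(a,b)$ it is positively homogeneous of degree two and smooth away from the origin. Its gradient is therefore continuous and its Hessian is bounded off the origin, so $\nabla F$ is globally Lipschitz. The gradient vanishes at $a=b=0$, so $x^\star=(\frac12,\frac12)$.

In these coordinates, Eq. (1) reads

$$\dot a=-a,\qquad\dot b=-b+\tanh\big(2(r-b)^2/r\big).$$

Start from $x=(1,1)$, so that $a=e^{-t}$. Then $\beta=e^tb$ satisfies

$$\dot\beta=e^t\tanh\big(e^{-t}\psi(\beta)\big),\qquad\psi(\beta)=\frac{2\big(\sqrt{1+\beta^2}-\beta\big)^2}{\sqrt{1+\beta^2}}>0.$$

Thus $\beta$ increases. A finite limit $\beta_\infty$ would force $\dot\beta\to\psi(\beta_\infty)>0$, which is impossible. Hence $e^t\|\phi_t(x)-x^\star\|\ge\beta/\sqrt2\to\infty$. $\square$
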